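\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\inp}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\algname}[1]{\textsf{#1}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{One Step Is Enough: A Simpler Analysis of \\ PAGE with Client and Data Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convergence of \algname{PAGE}, an optimal stochastic method for smooth nonconvex finite sums. \citet{tyurin2022} proved that, for every unbiased sampling satisfying their weighted $AB$ inequality, the expected squared gradient norm at the output is at most $2\Delta_0/(\gamma T)$. Their proof, like the shortest proofs we know for uniform sampling, rests on a Lyapunov function with a tuned coefficient. We show that it suffices to examine a single step of the method, the one taken from the randomly chosen output point. At that point the gradient estimator has small relative error in mean square, and expanding one square gives the theorem with the same constant and stepsizes. The proof consists of four displayed lines. It also yields the results of Tyurin et al.\ under the Polyak--\L{}ojasiewicz condition and for compositions of samplings.
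\end{abstract}

\section{Introduction}

Guarantees for nonconvex stochastic methods are usually stated for an iterate drawn at random \citep{ghadimi2013}. The random index tends to enter in the last line of a proof, where it turns a sum into an expectation. For \algname{PAGE} \citep{PAGE}, it pays to use it in the first line. A uniform index and its successor have almost the same distribution, and this is all that one needs to know about how the iterations fit together.

\subsection{The finite-sum problem}

Given differentiable, possibly nonconvex functions $f_1,\dots,f_n:\R^d\to\R$, consider
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}.
\end{equation}
The task is to produce a random point $\widehat x$ with $\E\norm{\nabla f(\widehat x)}^2\le\varepsilon$ while evaluating few of the gradients $\nabla f_i$. The main theorem of \citet{tyurin2022}, which is Theorem~\ref{thm:main} below, bounds the number of iterations that \algname{PAGE} needs for this under a general sampling mechanism.

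\subsection{Related work}

\textbf{Summing the errors.} The recursive estimator in \algname{PAGE} comes from \algname{SARAH} \citep{SARAH}. The analyses of \citet{SPIDER} and \citet{nguyen2019} bound its error by a sum over the earlier steps of an epoch of fixed length. For the loopless version with one uniform sample per step, \citet{L2S} condition on the time of the last full gradient and obtain an exponentially weighted sum over the past. These proofs have no Lyapunov function, but they keep track of the history of the error.

\textbf{The Lyapunov proof.} The shortest analyses known to us follow \citet{PAGE}; see the notes of \citet{li2021note} and \citet{lodhi2026}. They derive a descent lemma with an error term and a recursion for the error, and combine the two into a recursion for
\[
\Phi_t=f(x^t)-f^*+\frac{\gamma}{2p}\norm{g^t-\nabla f(x^t)}^2 .
\]
The coefficient $\gamma/(2p)$ is chosen to cancel the error terms. One then checks the sign of the remaining coefficient and telescopes. \citet{tyurin2022} take this route for general samplings, with a second Lyapunov function for the Polyak--\L{}ojasiewicz (P\L) case. \citet{condat2025} add further terms to exploit weak convexity.

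\textbf{Random times and relative errors.} Our argument borrows two ideas. The first is the ``geometrization'' of \citet{lei2017}, applied to \algname{SARAH} by \citet{horvath2020}. There, epochs have geometric length, so that a one-step inequality telescopes by itself when evaluated at the end of an epoch. We use the uniform output index in a similar way, which needs no epochs and no change to the method. The second idea is the relative error condition $\norm{g-\nabla f(x)}\le c\norm{g}$ from the theory of inexact gradient methods \citep{carter1991,byrd2012}.

\subsection{Summary of contributions}

$\bullet$ We prove the main theorem of \citet{tyurin2022} at full strength from one step of the method (Section~\ref{sec:proof}). The proof has no Lyapunov function, no multiplier to choose, no descent lemma with an error term, and no unrolled recursion.

\noindent$\bullet$ The same argument gives their linear rate under the P\L{} condition, after a change in the law of the index. It also gives their theorem on compositions of samplings, where the hypothesis $B\le1$ turns out to be unnecessary.

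\medskip
The contribution is the route, not the rates or the basic estimates. Like the Lyapunov proof, ours uses the quadratic bound for smooth functions and the one-step variance computation of \citet{PAGE}. Our intermediate inequality \eqref{eq:relative}, written as a sum over time, is an accumulated-error bound of the kind familiar from \citet{nguyen2019} and \citet{L2S}.

\section{Assumptions}

We work in the setting of \citet{tyurin2022}. It enters the proof through $f\ge f^*$ and the inequalities \eqref{eq:smooth} and \eqref{eq:variance}, which we derive here.

\begin{assumption}\label{ass:lower}
The function $f$ is bounded below by a number $f^*\in\R$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
The gradient $\nabla f$ is Lipschitz with constant $L_-\ge0$.
\end{assumption}

Integrating $\inp{\nabla f(x-sg)}{g}\ge\inp{\nabla f(x)}{g}-sL_-\norm{g}^2$ over $s\in[0,\gamma]$ gives the textbook bound
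\begin{equation}\label{eq:smooth}
2\inp{\nabla f(x)}{g}-\gamma L_-\norm{g}^2\le\frac2\gamma\big(f(x)-f(x-\gamma g)\big)
\qquad (x,g\in\R^d,\ \gamma>0).
\end{equation}

\subsection{Samplings}

A \emph{sampling} is a random map $\bS:(\R^d)^n\to\R^d$ that estimates the mean $\bar a:=\frac1n\sum_i a_i$ of its arguments.

\begin{assumption}[Weighted $AB$ inequality]\label{ass:AB}
There are constants $A,B\ge0$ and positive weights $w_1,\dots,w_n$ with sum $1$ such that, for all $a_1,\dots,a_n\in\R^d$,
\[
\E\bS(a_1,\dots,a_n)=\bar a,\qquad
\E\norm{\bS(a_1,\dots,a_n)-\bar a}^2\le A\sum_{i=1}^n\frac{\norm{a_i}^2}{n^2w_i}-B\norm{\bar a}^2 .
\]
\end{assumption}

For $a_i=nw_iv$ with a unit vector $v$, the last expression equals $A-B$. Hence $A\ge B$.

\subsection{Smoothness constants of a sampling}

\begin{assumption}\label{ass:constants}
There are constants $L_{+,w}$ and $L_{\pm,w}$ such that, for all $x,y\in\R^d$, the vectors $a_i=\nabla f_i(x)-\nabla f_i(y)$ satisfy
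\[
\sum_{i=1}^n\frac{\norm{a_i}^2}{n^2w_i}\le L_{+,w}^2\norm{x-y}^2,\qquad
\sum_{i=1}^n\frac{\norm{a_i}^2}{n^2w_i}-\norm{\bar a}^2\le L_{\pm,w}^2\norm{x-y}^2 .
\]
\end{assumption}

Tyurin et al.\ assume that each $\nabla f_i$ is Lipschitz, which guarantees that such constants exist. Adding the two inequalities with the nonnegative factors $A-B$ and $B$, we get for these $a_i$
\begin{equation}\label{eq:variance}
\E\norm{\bS(a_1,\dots,a_n)-\bar a}^2\le A\sum_{i=1}^n\frac{\norm{a_i}^2}{n^2w_i}-B\norm{\bar a}^2\le V\norm{x-y}^2,
\end{equation}
where $V:=(A-B)L_{+,w}^2+BL_{\pm,w}^2$.

\section{A One-Step Analysis of \algname{PAGE}}

The method is given in Algorithm~\ref{alg:page}. Its coin flips, its samplings $\bS^t$ and its output index $R$ are mutually independent, and all $\bS^t$ share the parameters $A,B,w_i$. Put
\[
\Delta_0:=f(x^0)-f^*,\qquad M:=\sqrt{\frac{1-p}{p}\,V}.
\]

\begin{algorithm}[ht]
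\caption{\algname{PAGE} with a general sampling \citep{PAGE,tyurin2022}}
\label{alg:page}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\R^d$, $\gamma>0$, $p\in(0,1]$, integer $T\ge1$
\STATE $g^0=\nabla f(x^0)$
\FOR{$t=0,\dots,T-1$}
\STATE $x^{t+1}=x^t-\gamma g^t$
\STATE $g^{t+1}=\begin{cases}
\nabla f(x^{t+1})&\text{with probability }p,\\
g^t+\bS^t\big(\{\nabla f_i(x^{t+1})-\nabla f_i(x^t)\}_{i=1}^n\big)&\text{otherwise}
\end{cases}$
\ENDFOR
\STATE \textbf{Output:} $\widehat x^T=x^R$, with $R$ uniform on $\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

By induction, \eqref{eq:variance} and the linear growth of $\nabla f$ make all $x^t$ and $g^t$ square integrable. Since $f$ grows at most quadratically, every expectation below is finite.

\begin{theorem}[\citealp{tyurin2022}]\label{thm:main}
Let Assumptions~\ref{ass:lower}--\ref{ass:constants} hold and let $\gamma(L_-+M)\le1$, that is,
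\[
\gamma\le\left(L_-+\sqrt{\frac{1-p}{p}\Big((A-B)L_{+,w}^2+BL_{\pm,w}^2\Big)}\right)^{-1}.
\]
Then the output of Algorithm~\ref{alg:page} satisfies $\displaystyle\E\norm{\nabla f(\widehat x^T)}^2\le\frac{2\Delta_0}{\gamma T}$.
\end{theorem}

\subsection{The proof}\label{sec:proof}

\begin{proof}
Write $x$, $g$ and $e=g-\nabla f(x)$ for the iterate, the estimator and its error at time $R$. Write $x^+=x-\gamma g$ and $e^+$ for the iterate and the error at time $R+1$. Passing from $R$ to $R+1$ only replaces time $0$ by time $T$ in an average of $T$ terms. The error at time $0$ is zero and $f(x^T)\ge f^*$, so
\begin{equation}\label{eq:shift}
\E\norm{e}^2\le\E\norm{e^+}^2,\qquad \E\big[f(x)-f(x^+)\big]\le\Delta_0/T .
\end{equation}
Condition on $R$ and on the run up to that time. With probability $p$ we have $e^+=0$. Otherwise $e^+$ is $e$ plus the error of the sampling, which has mean zero and, by \eqref{eq:variance}, second moment at most $\gamma^2V\norm{g}^2$. Therefore
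\begin{equation}\label{eq:step}
\E\norm{e^+}^2\le(1-p)\big(\E\norm{e}^2+\gamma^2V\E\norm{g}^2\big).
\end{equation}
The left side is at least $\E\norm{e}^2$. Solving for $\E\norm{e}^2$ and using $\gamma M\le1-\gamma L_-\le1$, we find
\begin{equation}\label{eq:relative}
\E\norm{g-\nabla f(x)}^2\le(\gamma M)^2\E\norm{g}^2\le(1-\gamma L_-)\E\norm{g}^2 .
\end{equation}
Expand the square on the left and cancel $\E\norm{g}^2$:
\begin{equation}\label{eq:finish}
\E\norm{\nabla f(x)}^2\le\E\Big[2\inp{\nabla f(x)}{g}-\gamma L_-\norm{g}^2\Big]
\overset{\eqref{eq:smooth}}{\le}\frac2\gamma\E\big[f(x)-f(x^+)\big]
\overset{\eqref{eq:shift}}{\le}\frac{2\Delta_0}{\gamma T}.
\end{equation}
This is the claim, because $x=\widehat x^T$.
\end{proof}

The two terms in the stepsize now have separate meanings. The estimator has relative error at most $\gamma M$ in root mean square, whatever the stepsize. A gradient step keeps its usual guaranteed decrease as long as the relative error is at most $\sqrt{1-\gamma L_-}$.

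The bound also holds for an output drawn uniformly from $x^1,\dots,x^T$. Indeed, the theorem with $T+1$ in place of $T$ says that $\sum_{t=0}^{T}\E\norm{\nabla f(x^t)}^2\le2\Delta_0/\gamma$.

\subsection{Gradient complexity}

Suppose that each sampling reads $|\bS|\le n$ of its arguments on average, and that $L_->0$ (otherwise $f$ is constant). The complexity bound of Tyurin et al.\ follows by the usual count.

\begin{corollary}
Under Assumptions~\ref{ass:lower}--\ref{ass:constants}, choose $p=|\bS|/(|\bS|+n)$ and $\gamma=(L_-+M)^{-1}$. The expected number of gradient evaluations needed to reach $\E\norm{\nabla f(\widehat x^T)}^2\le\varepsilon$ is
\[
\mathcal O\left(n+\frac{\Delta_0}{\varepsilon}\,|\bS|\Big(L_-+\sqrt{nV/|\bS|}\Big)\right).
\]
\end{corollary}

\begin{proof}
Here $M^2=nV/|\bS|$, and $T=\lfloor2\Delta_0(L_-+M)/\varepsilon\rfloor+1$ iterations suffice. The initialization costs $n$ evaluations, and an iteration costs at most $pn+2(1-p)|\bS|\le3|\bS|$ on average.
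\end{proof}

\subsection{Linear rate under the P\L{} condition}

\begin{assumption}\label{ass:pl}
We have $f^*=\inf f$, and for some $\mu>0$ every $x\in\R^d$ satisfies $\norm{\nabla f(x)}^2\ge2\mu(f(x)-f^*)$.
\end{assumption}

\begin{theorem}[\citealp{tyurin2022}]\label{thm:pl}
Let Assumptions~\ref{ass:lower}--\ref{ass:pl} hold. If $\gamma(L_-+\sqrt2M)\le1$ and $\gamma\le p/(2\mu)$, then the last iterate of Algorithm~\ref{alg:page} satisfies
\[
\E f(x^T)-f^*\le(1-\gamma\mu)^T\Delta_0 .
\]
\end{theorem}

The proof, in Appendix~\ref{app:pl}, examines the step at an index with geometric weights.

\section{Composition of Samplings}

In federated learning, client $i$ holds a finite sum $f_i=\frac1{m_i}\sum_{j=1}^{m_i}f_{ij}$. A sampling $\bS$ selects clients, and a sampling $\bS_i$ selects data within client $i$. Line 5 of Algorithm~\ref{alg:page} then adds to $g^t$ the vector
\begin{equation}\label{eq:composition}
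\bS^t(h_1,\dots,h_n),\qquad h_i=\bS_i^t\big(\{\nabla f_{ij}(x^{t+1})-\nabla f_{ij}(x^t)\}_{j=1}^{m_i}\big),
\end{equation}
where all samplings are drawn independently. Suppose that $\bS_i^t$ and $f_{i1},\dots,f_{im_i}$ satisfy Assumptions~\ref{ass:AB} and~\ref{ass:constants} with their own weights and with constants $A_i,B_i,L_{i,+,w_i},L_{i,\pm,w_i}$. Define
\[
V_i:=(A_i-B_i)L_{i,+,w_i}^2+B_iL_{i,\pm,w_i}^2,\qquad
V_{\rm comp}:=V+\frac1n\sum_{i=1}^n\Big(\frac{A}{nw_i}+\frac{1-B}{n}\Big)V_i .
\]

\begin{theorem}[\citealp{tyurin2022}, for $B\le1$]\label{thm:composition}
In this setting, let Assumptions~\ref{ass:lower}--\ref{ass:constants} hold and let
$\gamma\big(L_-+\sqrt{(1-p)V_{\rm comp}/p}\big)\le1$.
Then Algorithm~\ref{alg:page} with the update \eqref{eq:composition} satisfies $\E\norm{\nabla f(\widehat x^T)}^2\le2\Delta_0/(\gamma T)$.
\end{theorem}

Only the variance bound \eqref{eq:variance} has to be checked again. This is done in Appendix~\ref{app:composition}.

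\appendix

\section{Deferred Proofs: The P\L{} Condition}\label{app:pl}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Put $\theta:=1-\gamma\mu\ge1-p/2>0$. Independently of the run, draw $R\in\{0,\dots,T-1\}$ with $\mathbf{P}(R=t)=\theta^{T-1-t}/W$, where $W$ is the normalizing constant. For integrable functions $Z^0,\dots,Z^T$ of the run, consecutive terms cancel and leave
\begin{equation}\label{eq:weighted}
\E\big[Z^{R+1}-\theta Z^R\big]=\frac1W\E\big[Z^T-\theta^TZ^0\big].
\end{equation}
Define $x,g,e,x^+,e^+$ as in Section~\ref{sec:proof}. The choice $Z^t=\norm{g^t-\nabla f(x^t)}^2$ gives $\theta\E\norm{e}^2\le\E\norm{e^+}^2$. Inequality \eqref{eq:step} holds for any law of $R$, and $\theta-(1-p)\ge p/2$. Since $\sqrt2\gamma M\le1-\gamma L_-\le1$, it follows that
\[
\E\norm{g-\nabla f(x)}^2\le2(\gamma M)^2\E\norm{g}^2\le(1-\gamma L_-)\E\norm{g}^2 .
\]
Hence the first two inequalities in \eqref{eq:finish} hold, and with Assumption~\ref{ass:pl} they give
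\[
2\mu\E\big[f(x)-f^*\big]\le\E\norm{\nabla f(x)}^2\le\frac2\gamma\E\big[f(x)-f(x^+)\big].
\]
This says that the left side of \eqref{eq:weighted} is nonpositive for $Z^t=f(x^t)-f^*$. So is the right side, which is the claim.
\end{proof}

\section{Deferred Proofs: Composition of Samplings}\label{app:composition}

The computation below is essentially that of \citet{tyurin2022}. We include it to keep the paper self-contained, and use $A\ge B$ in place of $B\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:composition}]
Fix $x,y\in\R^d$. Let $a_i=\nabla f_i(x)-\nabla f_i(y)$ and $h_i=\bS_i(\{\nabla f_{ij}(x)-\nabla f_{ij}(y)\}_j)$. The $h_i$ are independent with means $a_i$. By \eqref{eq:variance} applied within client $i$, their variances $\sigma_i^2:=\E\norm{h_i-a_i}^2$ are at most $V_i\norm{x-y}^2$. Their average $\bar h$ has mean $\bar a$ and variance $n^{-2}\sum_i\sigma_i^2$.

Given the $h_i$, the vector $\bS(h_1,\dots,h_n)$ has mean $\bar h$. It is therefore an unbiased estimator of $\bar a$, and Assumption~\ref{ass:AB} yields
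\begin{align*}
\E\norm{\bS(h_1,\dots,h_n)-\bar a}^2
&\le A\sum_{i=1}^n\frac{\E\norm{h_i}^2}{n^2w_i}-B\E\norm{\bar h}^2+\E\norm{\bar h-\bar a}^2\\
&=A\sum_{i=1}^n\frac{\norm{a_i}^2}{n^2w_i}-B\norm{\bar a}^2+\frac1{n^2}\sum_{i=1}^n\Big(\frac A{w_i}+1-B\Big)\sigma_i^2\\
&\le V_{\rm comp}\norm{x-y}^2 .
\end{align*}
The last step uses \eqref{eq:variance} and the positivity of the coefficients of $\sigma_i^2$, which follows from $A/w_i\ge A\ge B$. Section~\ref{sec:proof} used nothing about the sampling beyond unbiasedness and such a variance bound, so it applies with $V_{\rm comp}$ in place of $V$.
\end{proof}

\end{document}
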